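# Conservative Variance Estimation for Small Blocks Formed After Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pashley and Miratrix gave a variance estimator for experiments whose blocks have a single treated or control unit, and proved it conservative for the finite sample. That guarantee fails when units are first sampled from a population and then grouped, a case they left open. We give an explicit estimator that is conservative in both frameworks, for every sample size $n\ge4$, all block sizes, all populations with finite variances, and all blocking rules. For closely matched blocks and a smooth population, it is also asymptotically unbiased for the population variance. We then find the smallest worst-case bias compatible with such a guarantee. With $d$ covariates, smoothness $s$, and blocks of typical diameter $\delta$, it has order $n^{-1}\min\{1,(n\delta^{d+2s})^{2/(d+2s+2)}\}$, up to one logarithm for the very tightest blocks. The guarantee is thus asymptotically free exactly when $\delta=o(n^{-1/(d+2s)})$.

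## 1 Introduction

Neyman's variance estimator for a completely randomized experiment serves two purposes. It is conservative when the units are held fixed, and it is unbiased when they are a random sample from a population. Neither fact needs an outcome model or a large sample. One would like similar protection in blocked experiments.

Pashley and Miratrix (2021), henceforth PM, supplied the first half of this protection for small blocks of varying size. Their Theorem 3.4.1 gives the exact, nonnegative finite sample bias of a unified small block estimator, provided that every block holds less than half of the units. They also treated sampling within fixed strata and sampling of whole blocks. For simple random sampling followed by blocking, however, their guarantee needs two treated and two control units in every block. They listed small blocks in this framework as an open problem.

The case matters because it describes a typical matched experiment: units are recruited, an algorithm groups them, and treatment is randomized within groups. Each block then depends on the whole sample, so the blocks are not independent.

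Recent work addresses the two purposes separately. Fogarty (2018), Bai et al. (2026), and Klosin and Roth (2026) give estimators that are exactly conservative with the blocks held fixed. Bai, Romano and Shaikh (2022) and Cytrynbaum (2021) estimate the population variance consistently when matches become close. To our knowledge, no earlier small block estimator is both asymptotically unbiased for the population variance and conservative for it at every sample size.

We construct such an estimator and prove three things.

1. It is conservative in the finite sample with no restriction on block sizes. Our bias formula contains PM's theorem as a special case.
2. It remains conservative under simple random sampling, however the blocks are formed. For closely matched blocks and a smooth population its bias there is $o(1/n)$. The bias of PM's estimator has order $1/n$, the order of the variance itself, whenever effects vary with the covariates.
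3. Its rate is optimal, apart from a relative error of $O(n^{-1/2})$ and a logarithm for the very tightest blocks. The lower bound is not restricted to quadratic estimators.

Section 2 fixes notation. Section 3 defines the estimator and gives its finite sample bias. Section 4 contains the population results, Section 5 gives an example, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Overall setup and notation

There are $n\ge4$ units. Unit $i$ has covariates $X_i$, potential outcomes $Y_i(t)$ and $Y_i(c)$, and effect $\theta_i=Y_i(t)-Y_i(c)$. The units are divided into $K$ blocks. Block $k$ has $n_k$ units, of which $n_{t,k}\ge1$ are randomized to treatment and $n_{c,k}\ge1$ to control, independently across blocks. A block is *big* if both numbers are at least two, and *small* otherwise. We write $i\sim j$ if $i$ and $j$ share a block, including when $i=j$. Sums over $i\sim j$ run over ordered pairs.

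Let $\mathcal S$ denote the sample together with its blocks and treatment counts, and let $\tau_{\mathcal S}=n^{-1}\sum_i\theta_i$. With $\hat\tau_k$ the difference in means in block $k$, the blocked estimator is $\hat\tau=\sum_k(n_k/n)\hat\tau_k$. For unit $i$ in block $k$, put

$$
D_i=\begin{cases}(n_k/n_{t,k})\,Y_i(t)&\text{if $i$ is treated,}\\-(n_k/n_{c,k})\,Y_i(c)&\text{if $i$ is a control.}\end{cases}
$$

Then $\mathbb E[D_i\mid\mathcal S]=\theta_i$. The $D_i$ average to $\hat\tau_k$ in block $k$ and to $\hat\tau$ overall.

A *blocking rule* chooses the blocks and treatment counts after sampling and before randomization. We distinguish two kinds.

(a) *Covariate rules* use only $X_1,\dots,X_n$ and independent random numbers.

(b) *General rules* may use anything about the sampled units, including variables that the analyst never sees.

Throughout, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

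## 3 Variance estimation

PM's unified small block estimator is

$$
\hat\sigma^2_p=\sum_ka_k(\hat\tau_k-\hat\tau)^2,\qquad a_k=\frac{n_k^2}{(n-2n_k)\big(n+\sum_l n_l^2/(n-2n_l)\big)}.
$$

Their Theorem 3.4.1 states that if all $n_k<n/2$, then

$$
\mathbb E[\hat\sigma_p^2\mid\mathcal S]-\operatorname{var}(\hat\tau\mid\mathcal S)=\sum_ka_k(\tau_{k,\mathcal S}-\tau_{\mathcal S})^2,\tag{1}
$$

where $\tau_{k,\mathcal S}$ is the average effect in block $k$. The right side depends on how the units were grouped, so we cannot rely on it to cover the variance due to sampling. We will replace it by a quantity that does not depend on the grouping, plus a nonnegative remainder.

### 3.1 Experiments with blocks of any size

Let $Q$ be a symmetric $n\times n$ matrix determined before randomization. Put

$$
e_{ij}=Q_{ij}-\frac1{n^2},\qquad\gamma_i=\sum_{j:\,j\sim i}|e_{ij}|,\qquad\hat\sigma^2(Q)=D'QD+\sum_i\gamma_iD_i^2.
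$$

Indexing variance estimators by such a matrix follows Mukerjee, Dasgupta and Rubin (2018). The last term bounds unobservable products by squares, as in Aronow and Samii (2017). Our contribution lies in the choice of $Q$.

By a *kernel* we mean a measurable, symmetric, positive semidefinite function $H(x,y)$ with $H(x,x)=1$, chosen before sampling. We also write $H$ for the matrix with entries $H_{ij}=H(X_i,X_j)$. Let

$$
r_i=\sum_{j\ne i}H_{ij},\qquad\beta_i=\frac{2r_i}{n-2}-\frac{\sum_jr_j}{(n-1)(n-2)},\qquad Q_H=\frac{\Pi\{H+\operatorname{diag}(\beta_i^+)\}\Pi}{n(n-1)},
$$

where $\Pi=I-\mathbf 1\mathbf 1'/n$. Our estimator is $\hat\sigma^2(Q_H)$.

**Kernel Variance Estimator:**

$$
\hat\sigma_H^2=\frac{\sum_{i,j}H_{ij}(D_i-\hat\tau)(D_j-\hat\tau)+\sum_i\beta_i^+(D_i-\hat\tau)^2}{n(n-1)}+\sum_i\gamma_iD_i^2.\tag{2}
$$

It is never negative. Its leading term has the form of Conley's (1999) spatial variance estimator; see Yap (2026) on the role of positive semidefiniteness in such forms. Unlike the usual spatial kernels, ours will oscillate and integrate to zero. Chan (2022) uses differencing for a related purpose in time series.

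### 3.2 Hybrid experiments

Estimator (2) applies to any mixture of big and small blocks, but in big blocks it can be tightened. For distinct units in the same big block, let $\pi_i$, $\pi_j$ and $\pi_{ij}$ be the marginal and joint probabilities of their realized assignments.

**Hybrid Kernel Variance Estimator:** in (2), use $\gamma_i=|e_{ii}|$ for units in big blocks, and subtract

$$
\sum e_{ij}D_iD_j\Big(1-\frac{\pi_i\pi_j}{\pi_{ij}}\Big),
$$

where the sum is over ordered pairs of distinct units in the same big block.

### 3.3 Finite sample bias of the variance estimators

**Theorem 3.3.1.** *For all block sizes and every symmetric $Q$,*

$$
\mathbb E[\hat\sigma^2(Q)\mid\mathcal S]-\operatorname{var}(\hat\tau\mid\mathcal S)=\theta'Q\theta+\Lambda,
$$

*where*

$$
\Lambda=\sum_i\gamma_i\theta_i^2+\frac12\sum_{i\sim j}|e_{ij}|\operatorname{var}\big(D_i+\operatorname{sgn}(e_{ij})D_j\mid\mathcal S\big).
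$$

*Moreover, $0\le\Lambda\le2\sum_i\gamma_i\mathbb E[D_i^2\mid\mathcal S]$. In particular, $\hat\sigma_H^2$ is conservative. The same holds for the hybrid version, with the pairs of distinct units in big blocks deleted from $\Lambda$.*

See Supplementary Material A.1 for the proof.

*Remark.* The weights $a_k$ make the coefficient of $\hat\tau_k^2$ in $\hat\sigma_p^2$ equal to $n_k^2/n^2$. Hence $\hat\sigma_p^2=D'QD$ for a matrix with $Q_{ij}=n^{-2}$ whenever $i\sim j$. For that matrix $\Lambda=0$, and the theorem reduces to (1).

## 4 Infinite population framework

In the simple random sampling framework, denoted SRS, the units are independent draws from a population $P$ with finite outcome variances. They are then blocked by a rule $R$. Write $\tau=\mathbb E\theta_i$, $\sigma^2(tc)=\operatorname{var}(\theta_i)$, and $\tau(x)=\mathbb E[\theta_i\mid X_i=x]$. For every rule, $\hat\tau$ is unbiased for $\tau$, and

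$$
\operatorname{var}(\hat\tau\mid SRS)=\mathbb E[\operatorname{var}(\hat\tau\mid\mathcal S)]+\sigma^2(tc)/n.\tag{3}
$$

We write $\operatorname{Bias}_{P,R}(\hat\sigma^2)=\mathbb E\hat\sigma^2-\operatorname{var}(\hat\tau\mid SRS)$.

**Related work**

Imai (2008) showed that the usual paired estimator is unbiased when whole pairs are sampled. PM extended this to unequal blocks whose sizes are independent of their effects. The population result of Klosin and Roth (2026), applied to small blocks, likewise takes the block totals to be independent draws. None of these covers blocks built from a sample of units.

Abadie and Imbens (2008) and Bai et al. (2026) reduce bias by comparing neighboring blocks. They target the variance given the covariates or given the sample, and for those targets their estimators can be less conservative than ours. By (3), however, an estimator that is conservative under SRS must have average finite sample bias at least $\sigma^2(tc)/n$. Bai, Romano and Shaikh (2022) and Cytrynbaum (2021) do target (3), with guarantees that are asymptotic and assume close matches.

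### 4.1 Simple random sampling, arbitrary flexible blocks

Our main result assumes nothing about smoothness or match quality.

**Theorem 4.1.1.** *For every $n\ge4$, every kernel, every population, and every general blocking rule,*

$$
\operatorname{Bias}_{P,R}(\hat\sigma_H^2)=\frac{n-3}{n-1}\,\Gamma+\frac{\mathbb E\sum_i\beta_i^-(\theta_i-\tau_{\mathcal S})^2}{n(n-1)}+\mathbb E\Lambda,
$$

*where*

$$
\Gamma=\mathbb E\big[H(X_1,X_2)\{\tau(X_1)-\tau\}\{\tau(X_2)-\tau\}\big].
$$

*All three terms are nonnegative. The same holds for the hybrid version.*

See Supplementary Material A.2 for the proof.

*Remark.* The choice $H=I$ is allowed: append an independent uniform variable to $X_i$ and use the kernel $\mathbb I\{x=y\}$. If all blocks are big, all three terms then vanish for the hybrid version. This recovers PM's finding that unbiased estimation is possible under SRS with big blocks.

### 4.2 Simple random sampling, closely matched blocks

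Theorem 4.1.1 tells us how to choose the kernel. To make $\Lambda$ small, $H$ should be near one for units that share a block. To make $\Gamma$ small, $H$ should be nearly orthogonal to smooth functions. Both hold if $H$ oscillates with a wavelength that is short, but long compared with the blocks.

For rates, take $X_i\in[0,1]^d$. We identify opposite faces of the cube to avoid boundary effects, and write $\|x-y\|$ for the resulting distance. Let $\tilde f(\omega)$, $\omega\in\mathbb Z^d$, denote the Fourier coefficients of $f$.

Fix $s>0$, $M\ge1$ and $m\ge2$. Let $\mathcal P$ consist of the populations with outcomes in $[-1,1]$ and a covariate density $p\le M$ such that

$$
\sum_\omega|\omega|^{2s}|\tilde f(\omega)|^2\le M\qquad\text{for }f=p\text{ and }f=\tau(\cdot)p.
$$

Let $\mathcal C(\delta)$ consist of the pairs $(P,R)$ in which $P\in\mathcal P$ and $R$ is a general rule with blocks of size at most $m$ satisfying

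$$
\mathbb E\Big[\frac1n\sum_i\max_{j\sim i}\|X_i-X_j\|^2\Big]\le\delta^2.\tag{4}
$$

For an integer $L\ge1$, define the kernel

$$
H_L(x,y)=L^{-d}\sum_{\omega\in\{L+1,\dots,2L\}^d}\cos\{2\pi\omega\cdot(x-y)\}.
$$

**Theorem 4.2.1.** *There is a constant $C=C(d,s,M,m)$ such that, for all $(P,R)\in\mathcal C(\delta)$,*

$$
0\le n\operatorname{Bias}_{P,R}(\hat\sigma^2_{H_L})\le C\big\{\delta^2L^2+nL^{-d-2s}+(nL^d)^{-1/2}+n^{-1}\big\}.
$$

For example, when $d\ge2$, the pairing that minimizes total squared distance has $\delta=O(n^{-1/d})$; see Step 1 of Lemma C.2. The single choice $L=\lceil(n/\log n)^{1/d}\rceil$ then gives bias $o(1/n)$ for every $s>0$.

In the next two results, $P\in\mathcal P$ is fixed, $(P,R_n)\in\mathcal C(\delta_n)$, and $L=L_n$ satisfies $\delta_nL\to0$ and $nL^{-d-2s}\to0$.

**Corollary 4.2.1.** *If $\tau(\cdot)$ is continuous and the $R_n$ are covariate rules, then*

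$$
n\operatorname{Bias}(\hat\sigma^2_{H_L})\to0,\qquad\liminf_n\,n\operatorname{Bias}(\hat\sigma_p^2)\ge\operatorname{var}\{\tau(X)\}.
$$

By (3), the same gap separates the two finite sample biases, averaged over samples.

**Corollary 4.2.2.** *Suppose that $n\operatorname{var}(\hat\tau\mid\mathcal S)$ converges in probability to a constant $\nu$, with $\nu+\sigma^2(tc)>0$. Then $\hat\sigma^2_{H_L}/\operatorname{var}(\hat\tau\mid SRS)\to1$ in probability, and $(\hat\tau-\tau)/\hat\sigma_{H_L}$ is asymptotically standard normal.*

The proofs are in Supplementary Material B.

### 4.3 The smallest attainable bias

We now ask whether another estimator could give the same guarantee more cheaply. Fix $a\ge2$. Let $\mathcal E$ contain every function $\hat\sigma^2$ of the covariates, blocks, assignments and observed outcomes that has two properties when outcomes lie in $[-1,1]$:

- it is conservative under SRS for every population and every covariate rule;
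- it satisfies $|\hat\sigma^2|\le n^a$.

The second condition is mild, since the target is $O(1/n)$ on $\mathcal C(\delta)$. Define

$$
B_n(\delta)=\inf_{\hat\sigma^2\in\mathcal E}\ \sup_{(P,R)\in\mathcal C(\delta)}n\operatorname{Bias}_{P,R}(\hat\sigma^2),\qquad\rho=\min\big\{1,(n\delta^{d+2s})^{2/(d+2s+2)}\big\}.
$$

**Theorem 4.3.1.** *There are positive constants $c_0,C_0,C$, depending only on $d,s,M,m,a$, such that for all large even $n$ and all $C_0n^{-1/d}\le\delta\le1$,*

$$
c_0\,\rho\,\min\Big\{1,\frac{n\delta^d}{\log n}\Big\}\le B_n(\delta)\le C\rho.
$$

*With a suitable kernel, estimator (2) has $n\operatorname{Bias}\le C(\rho+n^{-1/2})$ on $\mathcal C(\delta)$. The term $n^{-1/2}$ can be dropped if $s(4-d)\le d(d+2)$, and in particular if $s\le1$ or $d\ge4$.*

Thus $B_n(\delta)$ has exact order $\rho$ once $n\delta^d\ge\log n$. Throughout the stated range,

$$
B_n(\delta_n)\to0\quad\text{if and only if}\quad\delta_n=o\big(n^{-1/(d+2s)}\big).
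$$

Our estimator gives up one property of $\hat\sigma_p^2$, namely exact unbiasedness under homogeneous effects. For instance, under a covariate rule, $\hat\sigma_p^2$ is unbiased for (3) if outcomes are independent of covariates. No member of $\mathcal E$ retains this property.

**Corollary 4.3.1.** *There is $c_1>0$ such that, for all large even $n$, every estimator in $\mathcal E$ has bias at least $c_1/n$ for some covariate pairing rule and some population whose outcomes are independent of its covariates.*

Both results are proved in Supplementary Material C.

## 5 Example

Let $X_i$ be uniform on the cube, and let $W_i$ be an independent fair sign known at baseline. Set $Y_i(t)=W_i$ and $Y_i(c)=-W_i$, and take $n$ even. Cut the cube into $J$ equal subcubes, with $J$ of order $\sqrt n$. Within each subcube, pair opposite signs for as long as possible. Pair the leftover units arbitrarily.

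A pair $\{i,j\}$ has $\hat\tau_k=W_i+W_j$ under either assignment, so $\operatorname{var}(\hat\tau\mid SRS)=4/n$. The expected number of leftover units is at most $\sqrt{nJ}$, and therefore $\mathbb E\sum_k\hat\tau_k^2\le2\sqrt{nJ}$.

The estimator $\hat\sigma_p^2$ is at most $2K^{-2}\sum_k\hat\tau_k^2$. So is every degree-calibrated graph estimator of Bai et al. (2026). If used for the population, each therefore captures on average a fraction at most $4\sqrt{J/n}\to0$ of the variance, even though the matches become close in $X$.

In contrast, $\hat\sigma^2_{H_L}$ is conservative at every $n$. Here $\delta$ can be taken to be a negative power of $n$, and the population belongs to $\mathcal P$ for every $s$. Theorem 4.2.1 thus also gives vanishing relative bias for a suitable $L$.

## 6 Discussion

A single small block estimator can be conservative for both the sample and the population, whatever procedure produced the blocks. Match quality and smoothness govern only the size of its bias.

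Several limitations remain. The kernel must be chosen in advance. The estimator is not invariant to shifting the outcomes, so they should be centered at a value also fixed in advance. We have not optimized constants, and convergence is slow when $d$ is large. Finally, the lower bound concerns estimators that protect against all blocking rules. An estimator designed for one known algorithm may do better.

---

# Supplementary Material

Constants denoted $C$ may change from line to line. They depend only on $d,s,M,m,a$.

## A Bias of the kernel estimator

### A.1 Proof of Theorem 3.3.1 (Bias under the finite sample)

Let $V_{ij}=\operatorname{cov}(D_i,D_j\mid\mathcal S)$, which vanishes unless $i\sim j$. Then

$$
\operatorname{var}(\hat\tau\mid\mathcal S)=n^{-2}\sum_{i\sim j}V_{ij},\qquad\mathbb E[D'QD\mid\mathcal S]=\theta'Q\theta+\sum_{i\sim j}Q_{ij}V_{ij}.
$$

The bias is therefore

$$
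\theta'Q\theta+\sum_i\gamma_i\theta_i^2+\sum_i\gamma_iV_{ii}+\sum_{i\sim j}e_{ij}V_{ij}.
$$

By symmetry, the last two sums together equal

$$
\frac12\sum_{i\sim j}|e_{ij}|\{V_{ii}+V_{jj}+2\operatorname{sgn}(e_{ij})V_{ij}\}.
$$

This proves the formula. The expression in braces lies between $0$ and $2(V_{ii}+V_{jj})$, which gives the bounds on $\Lambda$. Since $Q_H$ is positive semidefinite, $\hat\sigma_H^2$ is conservative.

For distinct units in a big block, all four joint assignments have positive probability. Summing over them gives $\mathbb E[D_iD_j\pi_i\pi_j/\pi_{ij}\mid\mathcal S]=\theta_i\theta_j$. The hybrid subtraction thus removes exactly the terms $e_{ij}V_{ij}$ for these pairs, and the argument above applies to the remaining pairs. ∎

### A.2 Proof of Theorem 4.1.1 (Bias under simple random sampling)

By Theorem 3.3.1 and (3),

$$
\operatorname{Bias}(\hat\sigma^2(Q))=\mathbb E[\theta'Q\theta]-\sigma^2(tc)/n+\mathbb E\Lambda.\tag{5}
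$$

Let $u_i=\theta_i-\tau_{\mathcal S}$. Since $\beta_i^+=\beta_i+\beta_i^-$,

$$
n(n-1)\,\theta'Q_H\theta=\sum_iu_i^2+U+\sum_i\beta_i^-u_i^2,\qquad U=\sum_{i\ne j}H_{ij}u_iu_j+\sum_i\beta_iu_i^2.
$$

None of these terms involves the blocks. The first has mean $(n-1)\sigma^2(tc)$.

The term $U$ is a multiple of the unbiased dependence statistic of Song et al. (2012); see also Székely and Rizzo (2014). We verify its mean directly. Fix $i\ne j$ and sum over ordered distinct $k,l\notin\{i,j\}$. Using $\sum_ku_k=0$,

$$
\sum_{k,l}(u_i-u_k)(u_j-u_l)=(n-1)(n-2)u_iu_j+(n-1)(u_i^2+u_j^2)-u'u.
$$

Multiplying by $H_{ij}$ and summing gives

$$
(n-1)(n-2)\,U=\sum_{i,j,k,l\text{ distinct}}H_{ij}(\theta_i-\theta_k)(\theta_j-\theta_l).
$$

Every summand has mean $\Gamma$, so $\mathbb EU=n(n-3)\Gamma$. Substituting into (5) proves the formula.

Finally, for $N$ independent units, positive semidefiniteness gives

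$$
0\le\mathbb E\sum_{i,j\le N}H_{ij}(\theta_i-\tau)(\theta_j-\tau)=N\sigma^2(tc)+N(N-1)\Gamma.
$$

Letting $N\to\infty$ shows that $\Gamma\ge0$. ∎

## B Closely matched blocks

### B.1 Proof of Theorem 4.2.1 (Rate of the bias)

Write $H=H_L$. As an integral operator on the cube, $H$ has eigenvalue $1/(2L^d)$ at $2L^d$ frequencies, all of length greater than $L$. Its other eigenvalues are zero.

Put $\psi=\{\tau(\cdot)-\tau\}p$, so that $\Gamma=\langle\psi,H\psi\rangle$. For $f\in\{p,\tau(\cdot)p,\psi\}$ we obtain

$$
\langle f,Hf\rangle\le CL^{-d-2s},\qquad\|Hf\|_2^2\le CL^{-2d-2s},\qquad\mathbb EH_{12}^2\le CL^{-d}.\tag{6}
$$

Also, $1-\cos z\le z^2/2$ gives

$$
0\le1-H(x,y)\le8\pi^2dL^2\|x-y\|^2.\tag{7}
$$

Let $\bar r=n^{-1}\sum_i|r_i|$. Then $|\beta_i|\le C(|r_i|+\bar r)/n$. Row $i$ of $H+\operatorname{diag}(\beta^+)$ has mean $(1+r_i+\beta_i^+)/n$. Multiplying by $\Pi$ on both sides subtracts the row and column means and adds the grand mean. Hence

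$$
n^2|e_{ij}|\le C\{1-H_{ij}+(1+|r_i|+|r_j|+\bar r)/n\}.
$$

Blocks have at most $m$ units, and $|D_i|\le m$. Theorems 3.3.1 and 4.1.1, together with (4) and (7), now give

$$
n\operatorname{Bias}\le n\Gamma+C\{\delta^2L^2+(1+\mathbb E\bar r)/n\}.
$$

By (6), $n\Gamma\le CnL^{-d-2s}$. Conditioning on $X_1$ gives

$$
\mathbb Er_1^2\le n\,\mathbb EH_{12}^2+n^2M\|Hp\|_2^2,
$$

so $\mathbb E\bar r/n\le C\{(nL^d)^{-1/2}+L^{-d-s}\}$. Since $L^{-d-s}\le nL^{-d-2s}+(nL^d)^{-1}$, the theorem follows. ∎

### B.2 Proof of Corollary 4.2.1 (Comparison with $\hat\sigma_p^2$)

The first claim follows from Theorem 4.2.1. For the second, condition on the covariates and the output of the rule. The $\hat\tau_k$ are then independent, with means $\mu_k$ equal to the block averages of $\tau(X_i)$. Identity (1) uses only this independence, so

$$
\operatorname{Bias}(\hat\sigma_p^2)=\mathbb E\sum_ka_k(\mu_k-\bar\mu)^2-\operatorname{var}\{\tau(X)\}/n,\qquad\bar\mu=\frac1n\sum_i\tau(X_i).
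$$

Because $2\le n_k\le m$, we have $na_k\ge(2-C/n)\,n_k/n$. Uniform continuity and (4) show that the expected within-block sum of squares of the $\tau(X_i)$ is $o(n)$. Therefore $\mathbb E\sum_k(n_k/n)(\mu_k-\bar\mu)^2\to\operatorname{var}\{\tau(X)\}$, which proves the claim. ∎

### B.3 Proof of Corollary 4.2.2 (Consistency and normality)

Define the seminorm $\|z\|_H=(z'Hz/n)^{1/2}$. The bounds on $\beta_i$ and $e_{ij}$ in B.1 give

$$
n\hat\sigma_H^2=\frac n{n-1}\big\|v+\varepsilon-(\hat\tau-\tau)\mathbf 1\big\|_H^2+o_p(1),
$$

where $v=\theta-\tau\mathbf 1$ and $\varepsilon=D-\theta$. Since $L\to\infty$, (6) shows that the Frobenius norm satisfies $\|H\|_F=o_p(n)$. We have $\|\mathbf 1\|_H^2\le\|H\|_F$ and $\hat\tau-\tau=O_p(n^{-1/2})$, so the multiple of $\mathbf 1$ is negligible. Three terms remain.

First, the diagonal part of $\|v\|_H^2$ tends to $\sigma^2(tc)$. The off-diagonal part has mean $(n-1)\Gamma\to0$. By the variance formula for a U-statistic and (6), its variance is at most $C(n\|H\psi\|_2^2+\mathbb EH_{12}^2)\to0$.

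Second, given $\mathcal S$, the vector $\varepsilon$ is centered, bounded, and independent across blocks. So $v'H\varepsilon/n$ has conditional mean zero and conditional variance at most

$$
C\,v'H^2v/n^2\le C\|H\|_F\|v\|_H^2/n=o_p(1).
$$

Third, the contributions to $\varepsilon'H\varepsilon$ from different blocks and different unordered pairs of blocks are conditionally uncorrelated. Thus $\|\varepsilon\|_H^2$ has conditional variance at most $C\|H\|_F^2/n^2=o_p(1)$. By (7), its conditional mean is

$$
n\operatorname{var}(\hat\tau\mid\mathcal S)-n^{-1}\sum_{i\sim j}(1-H_{ij})V_{ij}=\nu+o_p(1).
$$

It follows that $n\hat\sigma_H^2\to\nu+\sigma^2(tc)$ in probability. By bounded convergence and (3), $n\operatorname{var}(\hat\tau\mid SRS)$ has the same limit.

Given $\mathcal S$, $\sqrt n(\hat\tau-\tau_{\mathcal S})$ is a sum of independent centered terms of size $O(n^{-1/2})$. Its conditional characteristic function at $z$ therefore tends in probability to $e^{-\nu z^2/2}$. The variable $\sqrt n(\tau_{\mathcal S}-\tau)$ is determined by $\mathcal S$ and converges in law to $N(0,\sigma^2(tc))$. Their sum converges in law to $N(0,\nu+\sigma^2(tc))$. ∎

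## C The smallest attainable bias

### C.1 Proof of Theorem 4.3.1 (Upper bounds)

Each matrix $Q$ below has entries of size $O(n^{-2})$. Outcomes in $[-1,1]$ give $\sum_i|D_i|\le2n$. The resulting estimators are thus $O(n)$ for any blocks, and meet the size condition in $\mathcal E$.

If $n\delta^{d+2s}\ge1$, use the kernel $\mathbb I\{x=y\}$. On $\mathcal C(\delta)$ we then have $\Gamma=0$, $\beta_i=0$ almost surely, and $\Lambda\le C/n$, as required.

Otherwise take $L=\lceil(n/\delta^2)^{1/(d+2s+2)}\rceil$. Both $\delta^2L^2$ and $nL^{-d-2s}$ have order $\rho$, so Theorem 4.2.1 gives the bound $C(\rho+n^{-1/2})$.

Next, $L^{d+2s+2}\le Cn^{(d+2)/d}$. This implies $L^d\le Cn$. If $s(4-d)\le d(d+2)$, it also implies $L^{d+4s}\le Cn^3$. In that case

$$
n^{-1}\le C(nL^d)^{-1/2}\le CnL^{-d-2s}\le C\rho,
$$

so the extra terms can be dropped.

To obtain $B_n(\delta)\le C\rho$ for all $s$ and $d$, use instead

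$$
Q^\circ=\frac{H_L-\mathbf 1\mathbf 1'/n}{n(n-1)}.
$$

Here $e_{ij}=(H_{ij}-1)/\{n(n-1)\}$, and $\mathbb E[\theta'Q^\circ\theta]=\sigma^2(tc)/n+\mathbb E[H_{12}\theta_1\theta_2]$. The last expectation is nonnegative for every population, by the argument ending A.2. Thus (5) shows that $\hat\sigma^2(Q^\circ)\in\mathcal E$. By (6) and (7), it has $n\operatorname{Bias}\le C(nL^{-d-2s}+\delta^2L^2)\le C\rho$ on $\mathcal C(\delta)$. ∎

### C.2 Creation of two nearly indistinguishable experiments

Only one member of a pair is treated, so correlation between the two treated potential outcomes is invisible. We use this to make two random populations produce nearly the same observed data, although their variances differ.

A *matching* is a set of disjoint pairs. The first lemma is the case of Shearer's (1985) measure for matchings, proved with the recursion of Heilmann and Lieb (1972).

**Lemma C.1.** *Let $w_{ij}=w_{ji}\ge0$ be weights on a finite set $I$, with $\sum_{j\ne i}w_{ij}\le1/4$ for all $i$. There is a random matching $F$ such that, for every matching $F'$,*

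$$
\Pr(F\supseteq F')=w^{F'}:=\prod_{\{i,j\}\in F'}w_{ij}.
$$

*Proof.* For $A\subseteq I$, let $z(A)=\sum_F(-1)^{|F|}w^F$, summed over matchings within $A$. For $i\in A$,

$$
z(A)=z(A\setminus\{i\})-\sum_{j\in A\setminus\{i\}}w_{ij}\,z(A\setminus\{i,j\}).
$$

Induction on $|A|$ gives $z(A)\ge z(A\setminus\{i\})/2>0$. Give each matching $F$ the nonnegative mass

$$
w^F z(\text{units not covered by }F)=\sum_{F''\supseteq F}(-1)^{|F''\setminus F|}w^{F''}.
$$

By inclusion–exclusion, these masses sum to $w^{F'}$ over $F\supseteq F'$. Taking $F'=\emptyset$ shows that the total mass is one. ∎

For a function $g$ on the cube, let $[g]$ be its truncation to $[-1,1]$. Let $P_g$ be the population with $X$ uniform, $Y(c)=0$, and $Y(t)=\xi\in\{-1,1\}$ having conditional mean $[g](X)/2$. Its average effect is $\tau_g=\frac12\int[g]$.

Let $\kappa$ be a smooth, real, even, periodic function. Define two Gaussian series $g_0$ and $g_1$ in the real orthonormal trigonometric basis, with independent centered coefficients. At frequency $\omega$, the coefficient variances are $\tilde\kappa(\omega)^+$ for $g_0$ and $\tilde\kappa(\omega)^-$ for $g_1$. Their covariance functions satisfy

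$$
\Sigma_0(x,y)-\Sigma_1(x,y)=\kappa(x-y).\tag{8}
$$

**Lemma C.2.** *There is $\epsilon_0>0$ such that the following holds for all large even $n$. Suppose that $\kappa(x)=0$ for $\|x\|>h$, that $\tilde\kappa(0)\ge0$, and that*

$$
n\int|\kappa|\le\epsilon_0,\qquad\sum_\omega|\tilde\kappa(\omega)|\le\frac{\epsilon_0}{\log n}.\tag{9}
$$

*Then there is a covariate pairing rule $R_0$ with two properties. Under uniform covariates, the left side of (4) is at most $h^2+Cn^{-2/d}$. For every $\hat\sigma^2\in\mathcal E$,*

$$
\mathbb E_{g_0}\operatorname{Bias}_{P_{g_0},R_0}(\hat\sigma^2)\ge\tilde\kappa(0)/8-n^{-5}.
$$

*Proof.* Call a quantity *negligible* if, for any prescribed $b$, it is at most $n^{-b}$ for large $n$ once $\epsilon_0$ is small enough. We use the total variation norm $\|\cdot\|_1$ for signed measures.

**Step 1: the rule $R_0$.** Write $\kappa_{ij}=\kappa(X_i-X_j)$. Let $G$ be the event that $\sum_{j\ne i}|\kappa_{ij}|\le1/16$ for all $i$. Given $X_i$, the summands are independent and bounded by $\epsilon_0/\log n$, and their total mean is at most $\epsilon_0$. The exponential Markov inequality and a union bound give

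$$
\Pr(G^c)\le n^{3-1/(16\epsilon_0)},
$$

which is negligible.

Set aside each unit independently with probability $1/2$. On $G$, apply Lemma C.1 to the other units with weights $4|\kappa_{ij}|$. The resulting matching satisfies

$$
\Pr(F\supseteq F'\mid X)=\prod_{\{i,j\}\in F'}|\kappa_{ij}|.\tag{10}
$$

Off $G$, let $F$ be empty. Every pair in $F$ has length at most $h$.

We complete $F$ by pairing all uncovered units. For $d\ge2$, order them along Hilbert's space-filling curve, which is Hölder continuous with exponent $1/d$, and pair them consecutively. The parameter gaps sum to at most one, so by concavity the total squared length is at most $Cn^{1-2/d}$.

For $d=1$, pair them in increasing order. The total squared length is at most the sum of squared spacings of the $N$ units set aside, including the two end intervals. This sum has mean $\mathbb E[2/(N+2)]\le4/n$.

This defines $R_0$ and proves its first property.

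**Step 2: an auxiliary experiment.** Generate uniform covariates, $F$, and the pairs as in Step 1. Independently draw $g_0$, and color each unit red or blue by an independent fair coin. Generate signs $\xi_i$ as follows, with all draws conditionally independent.

- A red unit receives a sign with mean $[g_0](X_i)$.
- If both members of $\{i,j\}\in F$ are blue, one receives a fair sign $\xi_i$, and $\xi_j=-\operatorname{sgn}(\kappa_{ij})\xi_i$.
- Every other blue unit receives a fair sign.

Set $Y_i(t)=\xi_i$ and $Y_i(c)=0$, and randomize within pairs.

Condition on $g_0$, $X$, $F$, the pairs, and the assignment. Only one member of each pair is treated. Averaging over the colors, the observed signs are therefore independent, with means $[g_0](X_i)/2$. So the *observed data* have exactly their law under $(P_{g_0},R_0)$, averaged over $g_0$.

**Step 3: the law of the complete sample.** We show that $(X,\xi)$ has nearly the law of an independent sample from $P_{g_1}$, averaged over $g_1$.

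First omit the truncations in both laws. That is, interpret a sign with mean $y$ as the signed measure with masses $(1\pm y)/2$. Fix $X\in G$ and a set $A$ of units, and consider the moment of $\prod_{i\in A}\xi_i$ in the auxiliary experiment.

Given the colors, this moment factors. By the Gaussian moment formula, the red units of $A$ contribute the sum of $\prod\Sigma_0(X_i,X_j)$ over their perfect matchings. The blue units of $A$ contribute zero unless $F$ pairs them all with one another. By (10), their average contribution is the sum of $\prod(-\kappa_{ij})$ over their perfect matchings. Averaging over the colors and using (8), the moment is

$$
2^{-|A|}\sum_{F'}\ \prod_{\{i,j\}\in F'}\{\Sigma_0(X_i,X_j)-\kappa_{ij}\}=\mathbb E_{g_1}\prod_{i\in A}\frac{g_1(X_i)}2,
$$

where $F'$ runs over the perfect matchings of $A$. These moments determine a signed measure on $\{-1,1\}^n$. The two untruncated laws thus agree on $G$.

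Now restore the truncations. Let $\Delta(g)=\int(|g|-1)^+$. Truncation changes the measure of sign $i$ by at most $(|g(X_i)|-1)^+$ in norm. It therefore changes the product measure by at most

$$
\prod_i\{1+(|g(X_i)|-1)^+\}-1.
$$

The mean of this over $X$ is at most $e^{n\Delta(g)}-1$. Hence the two actual laws of $(X,\xi)$ differ in norm by at most

$$
\zeta=2\Pr(G^c)+\sum_{j=0,1}\mathbb E\big[e^{n\Delta(g_j)}-1\big].
$$

**Step 4: $\zeta$ is negligible.** For $g=g_0$ or $g_1$, let

$$
W=\sqrt n\,\big\|(|g|-\tfrac12)^+\big\|_2.
$$

The inequality $y-1\le(y-\frac12)^2/2$ gives $n\Delta(g)\le W^2/2$. By (9), $g(x)$ has variance at most $\epsilon_0/\log n$. Jensen's inequality and stationarity give

$$
\mathbb EW^4\le n^2\,\mathbb E\big[\{(|g(0)|-\tfrac12)^+\}^4\big],
$$

which is negligible by the normal tail bound.

Also by (9), every coefficient of $g$ has variance at most $\epsilon_0/n$. Thus $W$ is a $\sqrt{\epsilon_0}$-Lipschitz function of independent standard normal variables. Gaussian concentration gives $\Pr(W>\mathbb EW+y)\le e^{-y^2/(2\epsilon_0)}$, and so $\mathbb Ee^{W^2}\le C$. Consequently,

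$$
\mathbb E[e^{n\Delta(g)}-1]\le\tfrac12\mathbb E[W^2e^{W^2/2}]\le C(\mathbb EW^4)^{1/2}
$$

is negligible. So is $\mathbb E\Delta(g)^2$, since $\Delta^2\le e^{n\Delta}-1$.

**Step 5: using conservativeness.** Let $T=\hat\tau^2-\hat\sigma^2$. In all the experiments considered here, $|T|\le1+n^a$. For every population and rule,

$$
\operatorname{Bias}(\hat\sigma^2)=\tau^2-\mathbb ET.
$$

Let $R_1$ draw the pairs from their conditional law given $(X,\xi)$ in the auxiliary experiment. We claim that, for every continuous $g$,

$$
\mathbb E_{P_g,R_1}T\le\tau_g^2.\tag{11}
$$

This needs an argument because $R_1$ is not a covariate rule. Cut the cube into $N^d$ equal subcubes. Let $f$ be a random sign function that is constant on each subcube and independent across subcubes, with mean equal to the subcube average of $[g]/2$.

For fixed $f$, consider the population with $X$ uniform, $Y(t)=f(X)$ and $Y(c)=0$. Applying $R_1$ to $(X_i,f(X_i))_{i\le n}$ is a covariate rule. Conservativeness therefore gives $\mathbb E[T\mid f]\le(\int f)^2$.

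Average over $f$ and let $N\to\infty$ with $n$ fixed. The right side tends to $\tau_g^2$. The $X_i$ lie in distinct subcubes with probability tending to one, so the law of $(X_i,f(X_i))_{i\le n}$ converges in norm to $P_g^n$. Since $T$ is bounded, (11) follows.

**Step 6: conclusion.** In the auxiliary experiment and under $(P_{g_1},R_1)$, the observed data are generated from $(X,\xi)$ by the same mechanism. Their laws, averaged over the random functions, thus differ by at most $\zeta$. Step 2 and (11) give

$$
\mathbb E_{g_0}\operatorname{Bias}_{P_{g_0},R_0}(\hat\sigma^2)\ge\mathbb E\tau_{g_0}^2-\mathbb E\tau_{g_1}^2-(1+n^a)\zeta.
$$

Now $\int g_0\sim N(0,\tilde\kappa(0))$, $\int g_1=0$, and $|\tau_g-\frac12\int g|\le\Delta(g)/2$. Hence

$$
\mathbb E\tau_{g_0}^2\ge\tilde\kappa(0)/8-\mathbb E\Delta(g_0)^2/4,\qquad\mathbb E\tau_{g_1}^2\le\mathbb E\Delta(g_1)^2/4.
$$

By Step 4, the errors total at most $n^{-5}$ when $\epsilon_0$ is small enough. ∎

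### C.3 Proof of Theorem 4.3.1 (Lower bound)

We need a function $\kappa$ of short range whose Fourier coefficients are positive only at low frequencies. Functions with this sign pattern are familiar from sphere packing bounds (Cohn and Elkies, 2003).

Take $C_0\ge2$, and set

$$
h=\tfrac12\min\{\delta,n^{-1/(d+2s)}\},\qquad L=(n/h^2)^{1/(d+2s+2)},\qquad\epsilon=\epsilon_1\min\Big\{1,\frac{nh^d}{\log n}\Big\}.
$$

Here $L$ need not be an integer. For large $n$, we have $n^{-1/d}\le h\le1/4$. Moreover, $h^2L^2=nL^{-d-2s}\le1$, and this quantity has order $\rho$.

Take a smooth even probability density on $\mathbb R^d$ supported in the ball of radius $1/2$, and let $\varphi$ be its convolution with itself. The Fourier transform $\tilde\varphi$ decays rapidly and satisfies $0\le\tilde\varphi\le\tilde\varphi(0)=1$. Let $\kappa$ be the periodic extension of

$$
\frac{\epsilon}{nh^d}\Big(h^2L^2\varphi+\frac{\nabla^2\varphi}{4\pi^2}\Big)(x/h),
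$$

where $\nabla^2$ is the Laplacian. Then $\kappa$ vanishes for $\|x\|>h$, and

$$
\tilde\kappa(\omega)=\frac{\epsilon h^2}{n}\,(L^2-|\omega|^2)\,\tilde\varphi(h\omega).
$$

Thus $n\int|\kappa|\le C\epsilon$ and $\sum_\omega|\tilde\kappa(\omega)|\le C\epsilon/(nh^d)$. Condition (9) holds for small $\epsilon_1$, so Lemma C.2 applies. For large $C_0$, its rule $R_0$ satisfies (4).

It remains to show that $P_{g_0}\in\mathcal P$ with high probability. The series $g_0$ has at most $(3L)^d$ terms. Each has frequency of length less than $L$ and coefficient variance at most $\epsilon L^{-d-2s}$. For small $\epsilon_1$, a chi-squared tail bound gives

$$
\Pr(\|g_0\|_2^2>L^{-2s})\le e^{-L^d}.
$$

This is smaller than any power of $1/n$, since $L\ge n^{1/(d+2s+2)}$. Outside this event,

$$
\sum_\omega|\omega|^{2s}|\tilde g_0(\omega)|^2\le1,
$$

and $g_0$ has Lipschitz constant at most $CL^{1+d/2}$, which is polynomial in $n$.

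At each fixed $x$, $\Pr(|g_0(x)|>1/2)\le2n^{-1/(C\epsilon_1)}$. A union bound over a grid of polynomial size then controls $\|g_0\|_\infty$. For small $\epsilon_1$, we conclude that with probability at least $1-n^{-a-5}$, both the smoothness bound and $\|g_0\|_\infty\le1$ hold. On that event, $(P_{g_0},R_0)\in\mathcal C(\delta)$.

The bias is always at most $n^a$, so Lemma C.2 yields

$$
\sup_{(P,R)\in\mathcal C(\delta)}n\operatorname{Bias}_{P,R}(\hat\sigma^2)\ge\frac{\epsilon h^2L^2}{8}-2n^{-4}
$$

for every $\hat\sigma^2\in\mathcal E$. Since $\epsilon h^2L^2\ge\epsilon_1n^{-2}/\log n$, the last term can be absorbed. The first term has order $\rho\min\{1,n\delta^d/\log n\}$, as claimed. ∎

### C.4 Proof of Corollary 4.3.1 (Homogeneous effects)

Apply Lemma C.2 with the constant function $\kappa=\epsilon_0/n$ and $h=\sqrt d$. Then $g_0$ is constant in $x$, so outcomes under $P_{g_0}$ are independent of covariates. The average bias is at least $\epsilon_0/(8n)-n^{-5}$. For large $n$, some value of $g_0$ therefore gives bias at least $\epsilon_0/(16n)$. ∎
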